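# A SHORT PROOF OF GLOBAL CONVERGENCE FOR TWO BARZILAI-BORWEIN PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Zhang and Bai showed that the residuals of two Barzilai-Borwein projection methods tend to zero on every solvable, convex constrained equation with a monotone Lipschitz mapping. We prove this theorem, under the same hypotheses and for all admissible parameters, from one estimate on a single line search and one telescoping sum. The proof uses no boundedness statement, subsequence or contradiction, and it gives an explicit iteration bound. A two-dimensional example shows that their further claim, linear convergence under a local error bound, is false as stated. Under that bound we prove the rate $O(k^{-1/2})$, and a linear rate when the step-size scaling is small enough.

**Keywords** Monotone nonlinear equations, projection method, Barzilai-Borwein step size, global convergence, error bound.

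**MSC(2010)** 65H10, 65K05, 90C52.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $\|\cdot\|$ be the Euclidean norm. This paper concerns the equation

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:R^n\to R^n$ is monotone, that is,

$$(F(x)-F(y))^\top(x-y)\ge 0,\qquad \forall x,y\in R^n. \tag{1.2}$$

Solodov and Svaiter [9] solved monotone equations by projecting the iterate onto a hyperplane that separates it from the solutions. Wang, Wang and Xu [10] incorporated the constraint. Zhang and Zhou [11] combined the hyperplane step with a shifted form of the Barzilai-Borwein (BB) step size [1]. General frameworks for such methods appear in [3, 8]. Recently, Gao, Zhang and Bai [2] introduced two BB projection methods, NBBP1 and NBBP2. Their main result [2, Theorem 3.1] is that $\|F(x_k)\|\to0$ whenever $F$ is Lipschitz continuous and (1.1) has a solution.

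Convergence proofs for these methods start from the decrease of the distance to a solution, as in [9]. The remaining task is to exclude steps that are too short. When the line search test carries a bounded weight, Lipschitz continuity does this directly; see [11], [5, Lemma 4.3], [4, Lemma 7] and [6]. The test in [2], like that of Li and Li [7], carries the weight $\|F(z)\|$ at the trial point $z$, for which no bound is given in advance.

We know two ways of handling this weight, and both first prove that the iterates and the trial points are bounded. The first then bounds $F$ on these points and returns to the line search for a uniform lower bound on the step size. This is the route of [2], where it takes five lemmas. The second assumes that the residuals stay away from zero and passes to the limit in a rejected test along a subsequence; see [5, Theorem 4.1] and compare [4, Theorem 1]. It gives $\liminf\|F(x_k)\|=0$, and a further argument gives the full limit.

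Our observation is that a short trial step satisfies $\|F(z)\|\le 2\|F(x_k)\|$. The length of the accepted step is therefore bounded below by an increasing function of the current residual, which is all that convergence requires. The distance inequality and the Lipschitz estimate of the test are classical. The simplification is that nothing is needed to connect them. The contributions are as follows.

- We prove [2, Theorem 3.1] in full with a single lemma on the line search. The boundedness of the iterates, trial points and residuals, the upper bounds on the BB steps, the separate proof that backtracking stops, and the final contradiction are all dispensed with.
- The same inequality shows that at most $O(\eta^{-4})$ iterations have residual at least $\eta$, as $\eta\to0$.
- We show that the linear rate asserted in [2, Theorem 3.2] under a local error bound fails for both methods, even with the parameters used in the experiments of [2]. Under the same hypotheses we prove the rate $O(k^{-1/2})$, and we recover the linear rate when the scaling parameter $\xi$ is small relative to the inverse Lipschitz constant.

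Section 2 states the algorithm. Section 3 proves global convergence and then the two rates. Section 4 contains the counterexample, and Section 5 concludes.

## 2. Description of the algorithm

Write $F_k=F(x_k)$ and fix $r>0$. For $k\ge1$, put

$$s_{k-1}=x_k-x_{k-1},\qquad \bar y_{k-1}=F_k-F_{k-1}+rs_{k-1},\qquad a_k=\frac{F_k^\top\bar y_{k-1}}{\|\bar y_{k-1}\|^2}.$$

The search direction of [2] is

$$d_k=\begin{cases}-F_k, & \text{if } a_kF_k^\top(\bar y_{k-1}-s_{k-1})>0,\\ -F_k+a_k(\bar y_{k-1}-s_{k-1}), & \text{otherwise.}\end{cases} \tag{2.1}$$

As in the analysis of [2], the BB step sizes are formed with $\bar y_{k-1}$:

$$\alpha_k^{BB1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^\top\bar y_{k-1}},\qquad \alpha_k^{BB2}=\frac{s_{k-1}^\top\bar y_{k-1}}{\|\bar y_{k-1}\|^2}.$$

NBBP1 takes $\alpha_k^{BB}=\alpha_k^{BB1}$ and NBBP2 takes $\alpha_k^{BB}=\alpha_k^{BB2}$. Both start with $d_0=-F_0$ and $\alpha_0^{BB}=1$.

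Let $P_\Omega[u]$ be the point of $\Omega$ nearest to $u$. We use only the standard inequality

$$\|P_\Omega[u]-x\|\le\|u-x\|,\qquad \forall u\in R^n,\ x\in\Omega. \tag{2.2}$$

---

**Algorithm 2.1** ([2]).

**Step 0.** Choose $x_0\in R^n$, $\rho,\sigma\in(0,1)$, $\tau\in(0,2)$, $r,\xi>0$ and a tolerance $\varepsilon\ge0$. Set $k=0$.

**Step 1.** Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Form $d_k$ and $\alpha_k^{BB}$ as above.

**Step 3.** Let $\alpha_k$ be the first of the trial steps $\alpha=\xi\alpha_k^{BB}\rho^m$, $m=0,1,\dots$, for which $z=x_k+\alpha d_k$ satisfies

$$-F(z)^\top d_k\ge\sigma\alpha\|F(z)\|\,\|d_k\|^2. \tag{2.3}$$

Put $z_k=x_k+\alpha_kd_k$.

**Step 4.** If $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$, return $z_k$. Otherwise put

$$x_{k+1}=P_\Omega\left[x_k-\tau\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right], \tag{2.4}$$

increase $k$ by one and go to Step 1.

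---

**Remark 2.1.** We call iteration $k$ *completed* if it produces $x_{k+1}$ by (2.4). Statements about limits refer to infinite runs with $\varepsilon=0$. Formula (2.4) is undefined if $F(z_k)=0$ and $z_k\notin\Omega$, a case tacitly excluded in [2]. One may instead reject such trial points in Step 3. Our proofs cover both conventions, because the trial points shown to be acceptable in Lemma 3.1 have $F(z)^\top d_k<0$.

## 3. Convergence analysis

Throughout, $F$ satisfies (1.2). The hypotheses are those of [2].

(B1) The solution set $\Omega^*$ of (1.1) is nonempty and closed.

(B2) There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

(B3) For each $x^*\in\Omega^*$ there are $b,\delta>0$ such that $b\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ whenever $\|x-x^*\|\le\delta$.

Hypothesis (B3) is used only for the rates. Define

$$A=1+\frac1r,\qquad \gamma=\xi\min\left\{1,\frac{r}{(L+r)^2}\right\},\qquad c=\min\left\{\gamma L,\frac{\rho}{A^2}\right\}.$$

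**Lemma 3.1.** *Assume (B2). Let $F_k\ne0$ and, if $k\ge1$, let $x_k\ne x_{k-1}$. Then the line search in iteration $k$ stops, and*

$$\|x_k-z_k\|\ge\frac{c\,\|F_k\|}{L+2\|F_k\|}. \tag{3.1}$$

**Proof.** Put $g=\|F_k\|$ and omit the indices of $s,\bar y,a,d$. Let $k\ge1$. By (1.2) and (B2),

$$s^\top\bar y\ge r\|s\|^2,\qquad r\|s\|\le\|\bar y\|\le(L+r)\|s\|.$$

With the Cauchy-Schwarz inequality, this gives $\alpha_k^{BB1}\ge\alpha_k^{BB2}\ge r/(L+r)^2$. So the first trial step is at least $\gamma$. Since $a\bar y$ is the orthogonal projection of $F_k$ onto the line spanned by $\bar y$, we have $\|F_k-a\bar y\|\le g$ and $\|as\|\le\|a\bar y\|/r\le g/r$. Hence both branches of (2.1) satisfy

$$-F_k^\top d\ge g^2,\qquad g\le\|d\|\le Ag. \tag{3.2}$$

Here the first inequality is the switching rule in (2.1), and it implies $g\le\|d\|$. For $k=0$, both (3.2) and the bound on the first trial step are immediate.

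For $z=x_k+\alpha d$ with $0<\alpha\le1/(LA)$, (B2) and (3.2) give

$$\|F(z)\|\le g+L\alpha\|d\|\le2g,\qquad -F(z)^\top d\ge g^2-L\alpha\|d\|^2\ge(A^{-2}-L\alpha)\|d\|^2. \tag{3.3}$$

If $\alpha\le\bar\alpha:=A^{-2}/(L+2g)$, then (3.3) applies and $A^{-2}-L\alpha\ge2g\alpha\ge\sigma\alpha\|F(z)\|$, so (2.3) holds. Backtracking therefore stops with

$$\alpha_k\ge\min\{\gamma,\rho\bar\alpha\}\ge\frac{c}{L+2g}.$$

Multiplying by $\|d\|\ge g$ gives (3.1). $\square$

**Theorem 3.1.** *Assume (B1)-(B2) and let $x^*\in\Omega^*$. For both NBBP1 and NBBP2, the completed iterations satisfy*

$$\sum_k\left(\frac{\|F_k\|}{L+2\|F_k\|}\right)^4\le C:=\frac{\|x_0-x^*\|^2}{\tau(2-\tau)\sigma^2c^4}. \tag{3.4}$$

*Consequently, for each $\eta>0$ at most $C(2+L/\eta)^4$ of them have $\|F_k\|\ge\eta$, and every infinite run satisfies*

$$\lim_{k\to\infty}\|F_k\|=0.$$

**Proof.** In a completed iteration put $v_k=F(z_k)/\|F(z_k)\|$ and $h_k=v_k^\top(x_k-z_k)$. Then (2.3) and (2.4) read

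$$h_k\ge\sigma\|x_k-z_k\|^2,\qquad x_{k+1}=P_\Omega[x_k-\tau h_kv_k]. \tag{3.5}$$

By (1.2) and $F(x^*)=0$ we have $v_k^\top(z_k-x^*)\ge0$, that is, $v_k^\top(x_k-x^*)\ge h_k$. So (2.2) yields

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\tau h_kv_k\|^2\le\|x_k-x^*\|^2-\tau(2-\tau)h_k^2. \tag{3.6}$$

If (3.1) holds at iteration $k$, then $h_k>0$ and hence $x_{k+1}\ne x_k$. By induction, Lemma 3.1 applies at every iteration that passes Step 1. Summing (3.6) and inserting (3.5) and (3.1) gives (3.4). Each term of (3.4) with $\|F_k\|\ge\eta$ is at least $(2+L/\eta)^{-4}$, which proves the remaining assertions. $\square$

This completes the proof of [2, Theorem 3.1]. The rest of the paper concerns the rate. In view of Section 4, the next statement is necessarily weaker than [2, Theorem 3.2]. Its proof is the usual error bound argument; compare [5, 6].

**Theorem 3.2.** *Assume (B1)-(B3), and put $D_k=\operatorname{dist}(x_k,\Omega^*)$ for an infinite run of either method. Then $D_k=O(k^{-1/2})$. If in addition $\xi\le r/(2LA^2)$, then $\limsup_{k\to\infty}D_{k+1}/D_k<1$.*

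**Proof.** By (3.6), the iterates have a cluster point $\bar x$. It lies in $\Omega^*$ by Theorem 3.1, and (3.6) with $x^*=\bar x$ shows that $x_k\to\bar x$. Thus $bD_k\le\|F_k\|\le1$ for large $k$, with $b$ given by (B3) at $\bar x$. Also $D_k>0$, since $F_k\neq0$. For large $k$, (3.1) and (3.6) give

$$\|x_k-z_k\|\ge\mu D_k,\qquad D_{k+1}^2\le D_k^2-\tau(2-\tau)h_k^2,\qquad\text{where }\mu=\frac{cb}{L+2}. \tag{3.7}$$

By (3.5), $h_k\ge\sigma\mu^2D_k^2$. Therefore

$$D_{k+1}^{-2}-D_k^{-2}\ge\frac{D_k^2-D_{k+1}^2}{D_k^4}\ge\tau(2-\tau)\sigma^2\mu^4,$$

and summation proves the first assertion.

Now let $\xi\le r/(2LA^2)$. For $k\ge1$ we have $\alpha_k^{BB2}\le\alpha_k^{BB1}\le1/r$, so $\alpha_k\le1/(2LA^2)$. By (3.2) and (3.3), $\|F(z_k)\|\le2\|d_k\|$ and $-F(z_k)^\top d_k\ge\|d_k\|^2/(2A^2)$. Hence $h_k\ge\|x_k-z_k\|/(4A^2)$, and (3.7) gives, for large $k$,

$$D_{k+1}^2\le\left(1-\frac{\tau(2-\tau)\mu^2}{16A^4}\right)D_k^2.\qquad\square$$

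## 4. A counterexample to linear convergence

In [2, Theorem 3.2] it is asserted that (B1)-(B3) alone imply Q-linear and R-linear convergence of $\operatorname{dist}(x_k,\Omega^*)$. The argument there treats the cosine of the angle between $F(z_k)$ and $x_k-z_k$ as a nonzero constant. This cosine depends on $k$, and in the following problem it tends to zero.

**Problem 4.1.** Let $\lambda=\xi/r$ for NBBP1 and $\lambda=\xi r/(1+r^2)$ for NBBP2, and put $K=2\lambda(\lambda+1)$. In $R^2$, take

$$F(p,q)=(-q,\ p+\varphi(q)),\qquad \varphi(q)=\frac{q}{\lambda+K|q|},\qquad \Omega=R\times\{0\},\qquad x_0=(1/K,0).$$

**Theorem 4.1.** *Let $\rho,\sigma\in(0,1)$, $\tau\in(0,2)$, $r>0$, $0<\xi\le1$ and $\varepsilon=0$. For either method, the corresponding Problem 4.1 satisfies (1.2) and (B1)-(B3), the run is infinite, and*

$$\lim_{k\to\infty}k\operatorname{dist}(x_k,\Omega^*)=\frac1{\tau K}.$$

*In particular, the convergence is neither Q-linear nor R-linear.*

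**Proof.** The function $\varphi$ is increasing and $1/\lambda$-Lipschitz, and $(p,q)\mapsto(-q,p)$ is linear and skew-symmetric. So (1.2) and (B2) hold. Moreover, $|q|\le\|F(p,q)\|$ and $|p|\le(1+1/\lambda)\|F(p,q)\|$. Thus $\Omega^*=\{0\}$, and (B3) holds on all of $R^2$.

Consider an iteration with $x_k=(p,0)$, $p>0$, and $d_k=-F_k=(0,-p)$. A trial step $\alpha$ gives

$$z=(p,-\alpha p)\notin\Omega,\qquad F(z)=p\,(\alpha,w)\ne0,\qquad w=1-\frac{\alpha}{\lambda+K\alpha p}.$$

The test (2.3) becomes

$$w\ge\sigma\alpha p\sqrt{\alpha^2+w^2}. \tag{4.1}$$

If $\alpha$ is accepted, then $w>0$ and $x_{k+1}=(p',0)$, where

$$\frac{p'}{p}=1-\frac{\tau\alpha^2w}{\alpha^2+w^2}. \tag{4.2}$$

We show by induction that $x_k=(p_k,0)$ with $0<p_k<p_{k-1}\le1/K$ for all $k\ge1$. At $k=0$, Lemma 3.1 provides an accepted step $\alpha\le\xi\le1$. Since $\alpha^2w/(\alpha^2+w^2)\le\alpha/2\le1/2$, (4.2) gives $0<p_1<p_0$.

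Suppose the claim holds up to some $k\ge1$, and put $e=p_k-p_{k-1}\ne0$. Then $s_{k-1}=(e,0)$ and $\bar y_{k-1}=(re,e)$, so

$$a_kF_k^\top(\bar y_{k-1}-s_{k-1})=\frac{p_k^2}{1+r^2}>0,\qquad \alpha_k^{BB1}=\frac1r,\qquad\alpha_k^{BB2}=\frac r{1+r^2}.$$

Hence $d_k=-F_k$, and the first trial step is $\lambda$. For this step, $w$ equals $w_k=Kp_k/(1+Kp_k)\in(0,1/2]$. The step passes (4.1), because

$$w_k\ge\frac{Kp_k}2=\lambda(\lambda+1)p_k\ge\sigma\lambda p_k\sqrt{\lambda^2+w_k^2}.$$

Now (4.2) gives $0<1-\tau w_k\le p_{k+1}/p_k<1$, which completes the induction.

By Theorem 3.1, $p_k=\|F_k\|\to0$. So $w_k\to0$, $w_k/p_k\to K$ and $p_{k+1}/p_k\to1$. From (4.2),

$$\frac1{p_{k+1}}-\frac1{p_k}=\tau\cdot\frac{p_k}{p_{k+1}}\cdot\frac{w_k}{p_k}\cdot\frac{\lambda^2}{\lambda^2+w_k^2}\longrightarrow\tau K.$$

Averaging gives $1/(kp_k)\to\tau K$. Since $\operatorname{dist}(x_k,\Omega^*)=p_k$, the theorem follows. $\square$

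The parameter range of Theorem 4.1 includes the values $\rho=0.85$, $\sigma=10^{-4}$, $\tau=1.2$, $r=0.1$ and $\xi=1$ used in the experiments of [2].

## 5. Concluding remarks

For solvable monotone Lipschitz equations, the global convergence of NBBP1 and NBBP2 follows by inserting the one-step bound (3.1) into the classical inequality (3.6). The particular formulas of the two methods enter only through (3.2) and the lower bound on the first trial step, so the proof applies to any directions and initial steps with these properties. Under the error bound (B3), the distance to the solution set is $O(k^{-1/2})$, and it can be of exact order $1/k$. We have not determined the worst case between these two rates.
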